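# Exact regret and efficiency of Bayesian nonparametric estimators for discovery probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a two parameter Poisson-Dirichlet prior, Bayesian nonparametric and Good-Turing estimators of discovery probabilities agree asymptotically at each fixed frequency. We compare them over all frequencies at once, through their Kullback-Leibler regret against an oracle that knows the species proportions but not their labels. Let the discount be $\sigma\in(0,1)$. We consider a class of regular power-law populations of index $\sigma$, which contains the Zipf-Mandelbrot laws and almost every draw from the prior. At each of them, the regret of the Bayesian estimator is asymptotic to a constant times $n^{-(1+\sigma)/(1+2\sigma)}$. The constant is an integral of the relative entropy rate of a point process under Gaussian displacement. At almost every population drawn from the prior, this constant is a lower bound for any given label-invariant estimator. It is also attained when $\sigma$ is estimated. At regular populations, the Good-Turing estimator that switches to empirical frequencies above a suitable threshold attains the constant if $\sigma<1/3$. If $\sigma>1/3$, it loses a power of $n$ for every choice of threshold.

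KEYWORDS: asymptotic efficiency; Bayesian nonparametric inference; competitive regret; discovery probability; Good-Turing estimator; power law; two parameter Poisson-Dirichlet prior.

## 1 Introduction

Suppose that $n$ individuals are drawn independently from a population with species proportions $p=(p_1\ge p_2\ge\cdots>0)$. Let $N_{i,n}$ be the frequency of species $i$, let $M_{l,n}$ be the number of species with frequency $l\geq1$, and let $K_n=\sum_lM_{l,n}$. The discovery probabilities are
$$D_n(l)=\sum_{i\ge1}p_i\,\mathbb 1\{N_{i,n}=l\},\qquad l=0,1,\dots,n.$$
Species labels carry no information, so the data are the partition $\Pi_n$ of the sample into species. By an estimator we mean a probability vector $d_n=(d_n(l))_{0\le l\le n}$ that is a function of $\Pi_n$.

Good (1953) estimated $D_n(l)$ by $(l+1)M_{l+1,n}/n$. He observed that the counts have to be smoothed, and suggested doing so through a superpopulation. The Bayesian nonparametric approach of Lijoi et al. (2007) and Favaro et al. (2012) follows this suggestion. Under the two parameter Poisson-Dirichlet prior $\mathrm{PD}(\sigma,\theta)$ it gives
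$$\hat D_n(0)=\frac{\theta+\sigma K_n}{\theta+n},\qquad \hat D_n(l)=\frac{(l-\sigma)M_{l,n}}{\theta+n},\quad l\ge1.\tag{1}$$
Favaro et al. (2016) showed that, for fixed $l$ and large $n$, this is equivalent to the Good-Turing estimator, with $M_{l,n}$ either left as it is or smoothed to $K_n\sigma(1-\sigma)_{l-1}/l!$. See Arbel et al. (2017) for refinements.

Equivalence at fixed $l$ does not tell us which estimator is better, or whether another smoothing would improve on both. The natural benchmark is the best estimator available to someone who knows $p$, namely the oracle $D_n^*(l)=\mathbb E_p[D_n(l)\mid\Pi_n]$. The regret of $d_n$ is its excess logarithmic loss
$$R_n(d,p)=\mathbb E_p\sum_lD_n(l)\log\frac{D_n^*(l)}{d_n(l)}=\mathbb E_p\,\mathrm{KL}(D_n^*\,\|\,d_n).$$
This is the regret against the permutation-invariant oracle of Orlitsky and Suresh (2015), with the unseen species pooled.

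Several bounds on this regret are known up to logarithmic factors. For finite alphabets and Poisson sampling, Han et al. (2025) proved that nonparametric maximum likelihood attains the optimal worst-case order $n^{-2/3}$. They also proved that thresholded Good-Turing estimators cannot beat $n^{-1/2}$ in the worst case. For $p_i\propto i^{-1/\sigma}$, Falahatgar et al. (2017) obtained $n^{-(2-\sigma)/(2+\sigma)}$ for absolute discounting, which is (1) with $\theta=0$ and $\sigma$ estimated. The bound of Hao and Orlitsky (2019), for another estimator, gives $n^{-1/(1+\sigma)}$. These last two bounds hold against a stronger oracle. Some restriction on $p$ is needed for (1), because its worst-case cumulative regret is linear in $n$ (Santhanam et al., 2014).

In this paper we determine the regret of (1) exactly to first order, for a fixed sample size and infinitely many species. Let $\sigma\in(0,1)$ and
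$$\gamma=\frac{\sigma}{1+2\sigma}.$$
We work with the $\sigma$-regular populations of Definition 1. They include $p_i\propto(i+b)^{-1/\sigma}$ and almost every draw from $\mathrm{PD}(\sigma,\theta)$. We prove the following.

i) At every $\sigma$-regular population, $R_n(\hat D,p)$ is asymptotic to a positive constant times $n^{\gamma-1}$, and we identify the constant (Theorems 1 and 2). This rate is polynomially faster than all three upper bounds above. It does not require knowledge of $\sigma$ (Theorem 4).

ii) For every sequence of estimators, $\liminf_nR_n(d,p)/R_n(\hat D,p)\ge1$ at $\mathrm{PD}(\sigma,\theta)$-almost every $p$ (Theorem 3). Thus no smoothing improves even the constant, outside a null set of populations.

iii) At every $\sigma$-regular population, a suitably thresholded Good-Turing estimator has asymptotically the same regret as (1) if $\sigma<1/3$. If $\sigma>1/3$, its best possible regret has the larger order $n^{-(3-\sigma)/(3+\sigma)}$ (Theorem 5).

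The exponent has a simple origin. On the scale $2\sqrt{np_i}$, sampling moves each species by an approximately standard Gaussian amount. The oracle gains a bounded amount of information per unit length where species are crowded, and little where they are sparse. The crossover occurs at distance of order $n^\gamma$. Hence the regret is decided by frequencies of order $n^{2\gamma}$, which an analysis at fixed $l$ does not reach.

Our proofs first compute the cumulative regret. We then pass to a single sample size by an inequality that follows from the linearity of (1) in the frequencies. The same inequality gives the lower bound in ii). One ingredient, the permanent bound in Lemma 3, is due to Han and Niles-Weed (2024), and we include its short proof.

Section 2 introduces the inequality, the populations and the constant. Section 3 deals with the cumulative regret, and Section 4 with the regret at a given sample size and its optimality. Section 5 contains the comparison with Good-Turing estimators.

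## 2 Bayesian nonparametric estimators and regular populations

Fix $\sigma\in(0,1)$ and $\theta>-\sigma$, and write $Q$ for the $\mathrm{PD}(\sigma,\theta)$ prior. Unless stated otherwise, positive constants $c,C$ may depend on $\sigma$, $\theta$ and the population, and may change from line to line. Put $\pi_l(x)=e^{-x}x^l/l!$ and
$$\psi(x,y)=x\log(x/y)-x+y,\qquad\text{so that}\qquad(\sqrt x-\sqrt y)^2\le\psi(x,y)\le(x-y)^2/y.$$

Let $Q_n$ be the law of $\Pi_n$ under $Q$. Its predictive rule is (1). By Pitman (1995), it gives counts $(m_l)$, with $\sum_l m_l=k$, the probability
$$n!\,V_{n,k}\prod_{l}\frac1{m_l!}\Big(\frac{(1-\sigma)_{l-1}}{l!}\Big)^{m_l},\qquad V_{n,k}=\frac{\sigma^{k-1}\Gamma(\theta/\sigma+k)\Gamma(\theta+1)}{\Gamma(\theta/\sigma+1)\Gamma(\theta+n)}.\tag2$$

Now let $\mu$ be any prior on populations, and let $P_n^\mu$ be the corresponding law of $\Pi_n$. Put $D_n^\mu=\mathbb E_\mu[D_n\mid\Pi_n]$ and $r_n(\mu)=\mathbb E_\mu\mathrm{KL}(D_n^\mu\|\hat D_n)$. In particular $r_n(\delta_p)=R_n(\hat D,p)$. By exchangeability, blocks of equal size have equal predictive probabilities. So the chain rule gives
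$$\sum_{m=1}^{n-1}r_m(\mu)=\mathrm{KL}(P_n^\mu\,\|\,Q_n).\tag3$$
The next lemma shows that the terms of this sum cannot decrease abruptly.

**Lemma 1.** Let $m\ge n\geq 1$ and $a=(\theta+n)/(\theta+m)$. For every $\mu$,
$$r_m(\mu)\ge\mathbb E_\mu\mathrm{KL}\big(D_n^\mu\,\|\,a\hat D_n+(1-a)D_n^\mu\big).\tag4$$
Moreover, if $0\le x\le\lambda y$, then
$$\psi(x,ay+(1-a)x)\ge\frac{a^2}{1+(1-a)\lambda}\,\psi(x,y).\tag5$$

*Proof of Lemma 1.* The quantity $r_m(\mu)$ is the expected divergence between two predictive laws, given $\Pi_m$, for the block of individual $m+1$. Group the blocks by their size at time $n$, assigning size $0$ to blocks created later and to a new block. Then take conditional expectations given $\Pi_n$. By data processing and joint convexity, neither step increases the expected divergence.

The first law becomes $D_n^\mu$. The second gives class $l\ge1$ the probability
$$\frac{(l-\sigma)M_{l,n}+(m-n)D_n^\mu(l)}{\theta+m}=a\hat D_n(l)+(1-a)D_n^\mu(l).$$
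The right-hand side is also correct for $l=0$, since both vectors sum to one. This proves (4).

For (5), write $\psi(x,y)=(y-x)^2\int_0^1\tau\{x+\tau(y-x)\}^{-1}d\tau$. Replacing $y-x$ by $a(y-x)$ multiplies the expression in braces by at most $1+(1-a)\lambda$. $\square$

Given a population and $s>0$, put
$$z_i=sp_i^{-\sigma},\qquad F(z)=\#\{i:z_i\le z\}-z,\qquad\omega_h(z)=\sup_{0\le r\le h}|F(z+r)-F(z)|.$$

**Definition 1.** The population $p$ is *$\sigma$-regular*, with scale $s$ and local law $\mathcal P$, if

(A1) $\int_0^T\omega_h(z)^2dz\le CTh^{4/3}$ for all $T\ge h\ge1$;

(A2) for $\zeta$ uniform on $[0,T]$, the point process $\sum_i\delta_{z_i-\zeta}$ converges in distribution to $\mathcal P$, in the vague topology, as $T\to\infty$.

**Lemma 2.** For $b>-1$, the population $p_i\propto(i+b)^{-1/\sigma}$ is $\sigma$-regular, and its local law is a uniformly shifted integer lattice. Also, $Q$-almost every population is $\sigma$-regular, and its local law is the unit rate Poisson process.

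*Proof of Lemma 2.* In the first case choose $s$ so that $z_i=i+b$. Both conditions are then immediate.

The laws $\mathrm{PD}(\sigma,\theta)$, $\theta>-\sigma$, are mutually absolutely continuous. Under $\mathrm{PD}(\sigma,0)$ one has $p_i\propto\Gamma_i^{-1/\sigma}$, where $(\Gamma_i)$ is a unit rate Poisson process (Pitman and Yor, 1997). Choose $s$ so that $z_i=\Gamma_i$. Then (A2) follows from the ergodic theorem. Doob's inequality gives $\mathbb E\omega_h(0)^2\le4h$, so by the maximal ergodic inequality
$$\mathbb P\Big(\sup_{T>0}\frac1T\int_0^T\omega_h^2>\lambda h^{4/3}\Big)\le\frac{4}{\lambda h^{1/3}}.$$
Sum over $h=1,2,4,\dots$ and let $\lambda\to\infty$. Since $\omega_h$ increases with $h$, (A1) follows. $\square$

We record two consequences of (A1). The oscillation of $F$ on $[T,2T]$ is at most $2\omega_{2T}(z)$ for every $z\in[0,T]$. Averaging over $z$, summing over dyadic $T$ and using $z_1>0$, we obtain
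$$|F(z)|\le Cz^{2/3}\quad(z>0),\qquad\text{and hence}\qquad z_i\asymp i.\tag6$$

Next, for an interval $I$, let $e(I)$ be the supremum of $\big|\#\{i:z_i\in I'\}-|I'|\big|$ over subintervals $I'\subset I$. If $I_j\subset(0,T]$ are disjoint intervals with lengths in $[ch,h]$, and $1\le h\le T$, then
$$\sum_je(I_j)^2\le CTh^{1/3}.\tag7$$
Indeed, if $I_j$ has left endpoint $z'\ge h$, then $e(I_j)\le2\omega_{2h}(z)$ for $z\in[z'-h,z')$. These ranges have bounded overlap, so (A1) applies. The boundedly many other intervals are covered by (6).

By (A1), (A2) and (6), the law $\mathcal P$ is stationary, has unit intensity, and has finite second moments on bounded sets.

We can now define the constant. Let $b\ge1$ be an integer, let $\rho>0$, and let $w=(w_1,\dots,w_k)$ be points of $[0,b]$. Put $Y_i=w_i+\varepsilon_i$, where the $\varepsilon_i$ are independent with standard Gaussian density $\varphi$. Let $G_b(w,\rho)$ be the Kullback-Leibler divergence of $\sum_i\delta_{Y_i}$ from the Poisson process with intensity $y\mapsto\rho\int_0^b\varphi(y-v)dv$. In terms of a permanent,
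$$G_b(w,\rho)=\rho b+\mathbb E\log\operatorname{per}\left[\frac{\varphi(Y_i-w_j)}{\rho\int_0^b\varphi(Y_i-v)\,dv}\right]_{i,j\le k}.\tag8$$
The logarithm of each entry is $b$-Lipschitz in $Y_i$. It follows that $G_b$ is continuous for each $k$, and that
$$0\le G_b(w,\rho)\le C(1+k)+\log k!\tag9$$
for fixed $b$, locally uniformly in $\rho$.

Let $g_b(\rho)$ be the mean of $G_b(w,\rho)$ when $w$ is the restriction to $[0,b]$ of $\mathcal P$, rescaled to intensity $\rho$. By stationarity and data processing, $g_{b+b'}\le g_b+g_{b'}$. Hence we may define
$$\iota_{\mathcal P}(\rho)=\lim_{b\to\infty}\frac{g_b(\rho)}b,\qquad\kappa=\int_0^\infty\iota_{\mathcal P}\big(2\sigma v^{-1-2\sigma}\big)\,dv,\qquad J_t=\big(s(4t)^\sigma\big)^{1/(1+2\sigma)}.$$
Note that $J_t\asymp t^\gamma$. When $\mathcal P$ is Poisson, $\iota_{\mathcal P}(\rho)$ is the mutual information per unit length between a Poisson process of rate $\rho$ and its Gaussian displacement, and $\kappa$ depends on $\sigma$ only. We do not have a closed form for it.

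## 3 The cumulative regret of Bayesian nonparametric estimators

Let $L_n=\sum_{1\le m<n}R_m(\hat D,p)$. By (3), this is the divergence of the law of $\Pi_n$ under $p$ from the sampling formula (2). We study it first under Poisson sampling.

### 3.1 Preliminaries

Let the sample size $N(t)$ be Poisson with mean $t$, where $t\to\infty$. The frequencies $N_i$ are then independent Poisson variables with means $x_i=tp_i$. Write $M(t)=(M_l(t))_{l\ge1}$ and $K(t)$ for the counts, and put $J=J_t$. We use three scales, related by
$$u=2\sqrt x,\qquad z=s(t/x)^\sigma=J(u/J)^{-2\sigma}.$$
Species $i$ is located at $x_i$, $u_i$ or $z_i$, according to the scale. Let $\nu$ be Lebesgue measure in $z$. Its density in $x$ is $s\sigma t^\sigma x^{-1-\sigma}$. Its density in $u$ is $\rho(u/J)$, where $\rho(v)=2\sigma v^{-1-2\sigma}$. We have
$$m_l:=\int\pi_l\,d\nu=\Lambda\,\frac{\sigma(1-\sigma)_{l-1}}{l!}\asymp t^\sigma l^{-1-\sigma},\qquad\Lambda=\Gamma(1-\sigma)st^\sigma.$$
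If $p$ is $\sigma$-regular and $f$ is smooth and bounded with $f(0)=0$, then (6) and integration by parts give
$$\Big|\sum_if(x_i)-\int f\,d\nu\Big|\le Ct^{2\sigma/3}\int_0^\infty x^{-2\sigma/3}|f'(x)|\,dx.\tag{10}$$

A *cell* is an interval, and its *length* is measured in $u$. For a cell $B$, let $M^B=(M^B_l)_{l\ge1}$ be the counts of the species in $B$, and let $m_l^B=\int_B\pi_l\,d\nu$. Write $\mathrm{Poi}(m)$ for the law of independent Poisson variables with means $m_l$. Define
$$A(B)=\mathrm{KL}\big(M^B\,\|\,\mathrm{Poi}(m^B)\big),\qquad A^\circ(B)=\mathrm{KL}\big(M^B\,\|\,\mathrm{Poi}(\mathbb EM^B)\big),\qquad A_t=A((0,\infty)).$$
By independence and data processing, $A$ is subadditive over disjoint cells, and $A^\circ$ is subadditive over disjoint sets of species. The log-likelihood ratio of two Poisson laws is affine in the counts, so
$$A(B)=A^\circ(B)+\sum_{l\ge1}\psi(\mathbb EM_l^B,m_l^B).\tag{11}$$

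**Lemma 3.** Any $k\ge1$ species lying in a cell of length at most $2$ satisfy $A^\circ\le C+\frac12\log k$. If $p_i\le Ci^{-1/\sigma}$, then $A^\circ((0,u))=O(\log t)$ for $u\le2$.

*Proof of Lemma 3.* Including the count of frequency zero can only increase the divergence. Let $P_1,\dots,P_k$ be the laws of the frequencies, and let $\bar P$ be their average. Conditioning on the total count gives
$$A^\circ\le-\log\pi_k(k)+\log(1+\chi^2).$$
Here $\chi^2$ is the chi-square divergence of the randomly permuted frequencies from $\bar P^{\otimes k}$. The first term is at most $1+\frac12\log k$.

For the second we follow Han and Niles-Weed (2024). Let $W_{ij}=k^{-1}\sum_lP_i(l)P_j(l)/\bar P(l)$. Expanding the square gives $1+\chi^2=k^k\operatorname{per}(W)/k!$. The matrix $W$ is doubly stochastic and positive semidefinite, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Let $\xi$ be a circular complex Gaussian vector with covariance $W$. Wick's formula and the arithmetic-geometric mean inequality give
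$$1+\chi^2=\frac{k^k}{k!}\mathbb E\prod_i|\xi_i|^2\le\frac1{k!}\mathbb E\Big(\sum_i|\xi_i|^2\Big)^k=\sum_{j_1+\dots+j_k=k}\prod_i\lambda_i^{j_i}\le\prod_{i\ge2}\frac1{1-\lambda_i}.$$
By Cauchy-Schwarz, $kW_{ij}\ge(\sum_l\sqrt{P_i(l)P_j(l)})^2=e^{-(u_i-u_j)^2/4}\ge e^{-1}$. Thus $\lambda_2\le1-e^{-1}$. Since $\sum_l|\partial_u\pi_l|\le1$, we also have $\operatorname{tr}W\le\sum_l\max_iP_i(l)\le3$. Hence $\log(1+\chi^2)\le2e$.

For the last claim, choose $C'$ such that $\sum_{i>t^{C'}}x_i\le1$, and apply the first claim to the species of the cell with $i\le t^{C'}$. Each remaining species, seen with probability $q\le x_i$, contributes at most $q+(1-q)\log(1-q)\le x_i$. $\square$

**Lemma 4.** For every population and every $\lambda>0$, with an implied constant that depends only on $(\sigma,\theta)$,
$$\mathbb EL_{N(t)}=\mathrm{KL}\Big(M(t)\,\Big\|\,\mathrm{Poi}\Big(\lambda\frac{\sigma(1-\sigma)_{l-1}}{l!}\Big)\Big)+O\Big(\log t+\frac{\mathbb E(K(t)-\lambda)^2}{\lambda}\Big).$$

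*Proof of Lemma 4.* The left-hand side is the divergence of $M(t)$ from the mixture of (2) with weights $\pi_n(t)$. At counts with $n\geq1$ individuals and $k$ species, the ratio of this mixture to the Poisson law in the statement is
$$\frac{\pi_n(t)}{\pi_k(\lambda)}\cdot\frac{n!\,V_{n,k}}{\sigma^kk!}.$$
For $n=0$ the second factor is absent. Otherwise its logarithm is $O(\log(n+1))$. By Stirling's formula, $0\le-\log\pi_k(\lambda)\le(k-\lambda)^2/\lambda+C\log(k+2)$, and likewise for $\pi_n(t)$. Take expectations. $\square$

These two lemmas already connect the regret with smoothing, without any regularity assumption. Up to $O(t^\gamma)$, the cumulative regret is the deviance between Good's ideal smoothing $\mathbb EM_l$ and the smoothing rule of Favaro et al. (2016).

**Proposition 1.** If $p_i\le Ci^{-1/\sigma}$ for all $i$, then
$$\mathbb EL_{N(t)}=\sum_{l\ge1}\psi\Big(\mathbb EM_l(t),\ \frac{\sigma(1-\sigma)_{l-1}}{l!}\,\mathbb EK(t)\Big)+O(t^\gamma).$$

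*Proof of Proposition 1.* Take $\lambda=\mathbb EK(t)$ in Lemma 4, and note that $\operatorname{Var}K(t)\le\lambda$. Decomposing as in (11), it remains to show that $A^\circ((0,\infty))=O(t^\gamma)$. Apply Lemma 3 to unit cells. The first cell costs $O(\log t)$. At most $Ct^\sigma U^{-2\sigma}$ species have $u_i\ge U$, so the cells beyond $t^\gamma$ cost $O(t^\gamma)$. By concavity, the cells in $[U,2U)$ cost at most $CU\log(2+t^\sigma U^{-1-2\sigma})$. The sum over dyadic $U\le t^\gamma$ is $O(t^\gamma)$. $\square$

For the rest of this section $p$ is $\sigma$-regular. The next three lemmas show that the two ends of the $u$-axis are negligible, that cutting into long cells costs little, and that the middle cells are asymptotically Gaussian.

**Lemma 5.** Fix $0<\alpha\le1$ and $\beta\ge3$. If $a=\alpha J+O(1)$ and $a'=\beta J+O(1)$, then
$$A((0,a))\le C\alpha^{2(1-\sigma)/3}J+o(J),\qquad A([a',\infty))\le C\beta^{-2\sigma}(\log\beta)J+o(J),$$
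where $C$ does not depend on $\alpha$ or $\beta$.

*Proof of Lemma 5.* Divide $(0,a)$ into a first cell $B_0$ of length in $[1,2)$, followed by unit cells.

In the $x$-scale, $B_0=(0,x_0)$ with $1/4\le x_0<1$. On this cell $0\le\pi_l'(x)\le x^{l-1}/(l-1)!$. Integration by parts and (6) give
$$|\mathbb EM_l^{B_0}-m_l^{B_0}|\le Ct^{2\sigma/3}\frac{x_0^l}{l!},\qquad\text{while}\qquad m_l^{B_0}\ge ct^\sigma\frac{x_0^l}{l\cdot l!}.$$
By (11) and Lemma 3, $A(B_0)=O(t^{\sigma/3})$. This is $o(J)$ because $\sigma/3<\gamma$.

Let $B$ be one of the unit cells, and let $x,x'\in B$. We have $\pi_l(x)^2/\pi_l(x')=e^{(x-x')^2/x'}\pi_l(x^2/x')$ and $\partial_u\pi_l(x)=\pi_l(x)(l-x)/\sqrt x$. Since $x,x'\ge1/4$ and $|x-x'|\le C\sqrt{x'}$, it follows that
$$\sum_l\frac{\pi_l(x)^2+(\partial_u\pi_l(x))^2}{\pi_l(x')}\le C.$$
By convexity, the denominator may be replaced by its average $m_l^B/\nu(B)$. Integration by parts over $B$ and Minkowski's inequality then give
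$$\sum_l\frac{(\mathbb EM_l^B-m_l^B)^2}{m_l^B}\le C\frac{e(B)^2}{\nu(B)},$$
where $e(B)$ is computed in the $z$-scale.

Consider the unit cells with left endpoint in $[U,2U)$, where $1\le U\le a$. Their masses are of order $h=\rho(U/J)\ge c$. They lie in $z\le CUh$, so they contain at most $CUh$ species. By (7), (11), Lemma 3 and concavity of the logarithm, their total cost is at most
$$CU\{\log(2+h)+h^{1/3}\}\le CU(J/U)^{(1+2\sigma)/3}.$$
Summing over dyadic $U\le a$ proves the first bound.

In the $z$-scale, the cell $[a',\infty)$ is $(0,Z]$ with $Z\sim\beta^{-2\sigma}J$. Divide it into cells of mass in $[1,2]$. Here $\rho\le1$, so each has length at least one. Let $B$ be such a cell, with $k$ species, and put $P_B(l)=m_l^B/\nu(B)$ for $l\ge0$. Revealing the zero frequencies and the order of the species gives
$$A(B)\le2+\log k!+\sum_{i:\,u_i\in B}\mathrm{KL}(\pi_\cdot(x_i)\,\|\,P_B).$$
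Restrict the mixture $P_B$ to a unit subcell containing $u_i$, and use convexity. This bounds the $i$-th term by $C+\log(1/\rho(u_i/J))\le C+C\log(J/z_i)$. By (6), these terms sum to at most $CZ(1+\log(J/Z))$. By (7), the sum of $k^2$ over the cells is at most $CZ$. This proves the second bound. $\square$

**Lemma 6.** Partition $(0,\infty)$ into finitely many cells of length at least one. Let $\delta_i$ be the distance from $u_i$ to the nearest cut. Then
$$0\le\sum_BA(B)-A_t\le C\sum_i\min(1,x_i)\,e^{-c\delta_i^2},$$
where $c$ and $C$ depend only on $\sigma$.

*Proof of Lemma 6.* By the chain rule, the difference is the conditional divergence of $(M^B)_B$ given $M(t)$. Under the Poisson reference law, the observed species are allocated to cells independently. A species of frequency $l$ goes to $B$ with probability
$$q(B\mid l)=m_l^B/m_l=\mathbb P\big(2\sqrt{X_l}\in B\big),\qquad X_l\sim\mathrm{Gamma}(l-\sigma,1).$$
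Conditional probabilities are at most one, and multinomial coefficients are at least one. So the difference is at most
$$\sum_i\mathbb E[-\log q(B_i\mid N_i);\,N_i\ge1],$$
where $B_i$ is the cell of species $i$.

Take a unit subcell of $B_i$ containing $u_i$, and integrate the Gamma density over its right half. On that half, $x\asymp1+x_i$ and $|x-x_i|\le C\sqrt{1+x_i}$. Stirling's formula gives
$$q(B_i\mid l)\ge c\inf_x\,(l/x)^{1/2+\sigma}e^{-(l-x)^2/x},$$
with the infimum taken over that half. Hence
$$-\log q(B_i\mid l)\le C\Big(1+\frac{(l-x_i)^2}{1+x_i}\Big),\qquad l\ge1.$$
Thus $-\log q(B_i\mid N_i)$ has a bounded second moment given $N_i\ge1$. This settles the species with bounded $\delta_i$.

The square roots of Poisson and Gamma variables have uniformly Gaussian tails about the square roots of their means, by Chernoff's bound. So, given $N_i\ge1$, the event $|2\sqrt{N_i}-u_i|>\delta_i/2$ has probability at most $Ce^{-c\delta_i^2}$. For $x_i<1$, use here that $N_i-1$ is conditionally dominated by a Poisson variable of mean one. On this event apply Cauchy-Schwarz. Outside it, $1-q(B_i\mid N_i)\le Ce^{-c\delta_i^2}$. Finally, $\mathbb P(N_i\ge1)\le\min(1,x_i)$. $\square$

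**Lemma 7.** Fix $0<\alpha<\beta$ and $b$. Let $B=[a,a+b)$ contain $k$ species, at positions $u_i=a+w_i$. Uniformly in $a\in[\alpha J,\beta J]$,
$$A(B)=G_b(w,\rho(a/J))+o(1)(1+k).$$

*Proof of Lemma 7.* Let $Z_0$ be the number of unseen species in $B$. Including $Z_0$ among the counts increases $A(B)$ by at most
$$\mathbb E[-\log\pi_{Z_0}(m_0^B)]\le m_0^B+\mathbb EZ_0\log(1/m_0^B)+\mathbb EZ_0(Z_0-1).$$
This is $o(1)$, because $k\le CJ$, $\mathbb EZ_0\le ke^{-a^2/4}$ and $e^{-CJ^2}\le m_0^B\le Ce^{-a^2/4}$. With $Z_0$ included, the divergence equals
$$\nu(B)+\mathbb E\log\operatorname{per}\big[\pi_{N_i}(x_j)/m_{N_i}^B\big]_{i,j\le k}.$$

Write $l=a^2/4+ay/2$. For $0\le w\le b$ and all $l\ge0$,
$$\log\frac{\pi_l((a+w)^2/4)}{\pi_l(a^2/4)}=2l\log\Big(1+\frac wa\Big)-\frac{2aw+w^2}4=yw-\frac{w^2}2+O\Big(\frac{1+|y|}{J}\Big).$$
The density of $\nu$ on $B$ is $\rho(a/J)(1+O(1/J))$. Put $Y_i'=(N_i-a^2/4)/(a/2)$. Then the logarithm of each entry differs by $O((1+|Y_i'|)/J)$ from that of the corresponding entry of (8), evaluated at $Y_i'$.

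The $Y_i'$ are independent. By the central limit theorem and their bounded variances, they converge to $w_i+\varepsilon_i$ in the 1-Wasserstein distance, uniformly. The log-permanent in (8) is $b$-Lipschitz in each $Y_i$, and the claim follows. $\square$

### 3.2 The large sample limit

**Theorem 1.** If $p$ is $\sigma$-regular, then $0<\kappa<\infty$ and, as $n\to\infty$,
$$\sum_{m=1}^{n-1}R_m(\hat D,p)\sim\kappa J_n.$$

*Proof of Theorem 1.* Fix $0<\alpha<\beta$ and an integer $b\geq1$. Let $a_0$ be uniform on $[\alpha J,\alpha J+b)$, and let $r=\lfloor(\beta-\alpha)J/b\rfloor$. Cut the $u$-axis at $a_0,a_0+b,\dots,a_0+rb$. Averaged over $a_0$, the sum of $A(B)$ over the $r$ middle cells is
$$\frac1b\int_{\alpha J}^{\alpha J+rb}A([a,a+b))\,da.\tag{12}$$

Let $v$ be uniform on $[\alpha,\beta]$, and put $a=Jv$. By approximation with step functions, (A2) remains true when $\zeta/T$ has any fixed density on $(0,\infty)$. Therefore the pair consisting of $v$ and $\sum_i\delta_{z_i-Jv^{-2\sigma}}$ converges to an independent pair, whose second component has law $\mathcal P$. For species at bounded distance from $a$,
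$$u_i-a=\frac{Jv^{-2\sigma}-z_i}{\rho(v)}+O(1/J).$$
The function $G_b$ is continuous and invariant under reflection of $[0,b]$. The limit process almost surely has no point at the ends of the cell. By (A1), the number of species in $[a,a+b)$ is bounded in $L^2$, so (9) gives uniform integrability. Lemma 7 now shows that (12), divided by $J$, converges to
$$I_b=\int_\alpha^\beta\frac{g_b(\rho(v))}b\,dv.$$

We next average the error in Lemma 6 over $a_0$. The species with $u_i<\alpha J/2$ contribute at most $Ct^\sigma e^{-c\alpha^2J^2}=o(1)$. There are at most $C\alpha^{-2\sigma}J$ others, and each contributes at most $C/b$ on average. Hence
$$\liminf_{t\to\infty}A_t/J\ge I_b-C\alpha^{-2\sigma}/b.\tag{13}$$
For $\alpha\le1$ and $\beta\ge3$, subadditivity and Lemma 5 give
$$\limsup_{t\to\infty}A_t/J\le I_b+C\alpha^{2(1-\sigma)/3}+C\beta^{-2\sigma}\log\beta<\infty.$$
Let $b\to\infty$, using the domination $g_b/b\le g_1$. Then let $\alpha\to0$ and $\beta\to\infty$. We obtain $A_t/J\to\kappa<\infty$.

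To see that $\kappa>0$, keep only the number of points in the definition of $G_1$. This gives $g_1(\rho)\ge\mathbb E[-\log\pi_k(\rho)]\ge\rho\log(1/\rho)$. With $b=1$, $\beta=2\alpha$ and $\alpha$ large, the right-hand side of (13) is therefore at least
$$\alpha^{-2\sigma}\{(1-2^{-2\sigma})\log(1/\rho(\alpha))-C\}>0.$$

It remains to return to a fixed sample size. By (10), $\mathbb E(K(t)-\Lambda)^2/\Lambda=O(t^{\sigma/3})=o(J)$. So Lemma 4 gives $\mathbb EL_{N(t)}\sim\kappa J_t$. Since $L_n$ is nondecreasing, for $0<\delta<1$ we have
$$L_n\,\mathbb P\big(N((1+\delta)n)\ge n\big)\le\mathbb EL_{N((1+\delta)n)}.$$
Thus $\limsup L_n/J_n\le\kappa$, and in particular $L_n=O(n^\gamma)$. The Poisson tail bound then gives $\mathbb EL_{N((1-\delta)n)}\le L_n+o(1)$. Hence $\liminf L_n/J_n\ge\kappa$. $\square$

Theorem 1 is a counterpart, for the sampling formula (2), of the expansion of Clarke and Barron (1990). In a smooth model with $d$ parameters the corresponding divergence grows like $(d/2)\log n$. Here it grows like $n^\gamma$, and its leading term does not involve $\theta$.

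## 4 On the efficiency of Bayesian nonparametric estimators

From now on, $x_i$, $m_l$ and $\Lambda$ are evaluated at $t=n$. Put $y_n=n^{\sigma/(3+\sigma)}$, so that $(n/y_n)^\sigma=y_n^3$. We shall use the identities $m_1=\sigma\Lambda$ and $(l+1)m_{l+1}=(l-\sigma)m_l$.

**Lemma 8.** Let $p$ be $\sigma$-regular. There are a constant $C_0$ and events $E_n$, with $\mathbb P_p(E_n^c)=O(n^{-3})$, on which

i) $m_l/2\le M_{l,n}\le2m_l$ for $1\le l\le5y_n$, and $\Lambda/2\le K_n\le2\Lambda$;

ii) $N_{i,n}>x_i/2$ whenever $x_i>2y_n$;

iii) $D_n(l)\le C_0\hat D_n(l)$ for all $l\ge0$.

Moreover,
$$\mathbb E_p\sum_lD_n^*(l)\,\mathbb 1\{D_n^*(l)>2C_0\hat D_n(l)\}=O(n^{-3}).\tag{14}$$

*Proof of Lemma 8.* Since $\mathbb P(N(n)=n)\ge c/\sqrt n$, it suffices to obtain superpolynomially small probabilities under Poisson sampling. By (10),
$$|\mathbb EM_l(n)-m_l|\le C(n/l)^{2\sigma/3}l^{-1/2}.$$
For $l\le5y_n$ this is $O(y_n^{-1/2})m_l$, and $m_l\ge cy_n^2$. Also $\mathbb EK(n)\sim\Lambda$. Chernoff bounds give i). They also give ii), since at most $n$ species have $x_i>2y_n$.

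Under ii), a species of frequency $l>y_n$ has $x_i\le2l$. This gives iii) for such $l$. For $l\le y_n$, only species with $x_i\le2y_n$ contribute to $nD_n(l)$. The sum of $x_i\mathbb 1\{N_i=l\}$ over these species has independent terms bounded by $2y_n$, and mean at most $2(l+1)m_{l+1}$. Since $(l+1)m_{l+1}\ge cy_n^3$, the sum exceeds $4(l+1)m_{l+1}$ with probability at most $e^{-cy_n^2}$. Together with i), this gives iii).

By conditional Jensen, the left-hand side of (14) is at most
$$2\,\mathbb E\sum_l(D_n^*(l)-C_0\hat D_n(l))_+\le2\,\mathbb E\sum_l(D_n(l)-C_0\hat D_n(l))_+\le2\,\mathbb P(E_n^c).\qquad\square$$

**Theorem 2.** If $p$ is $\sigma$-regular, then, as $n\to\infty$,
$$R_n(\hat D,p)\sim\frac{\sigma\kappa}{1+2\sigma}\,(4^\sigma s)^{1/(1+2\sigma)}\,n^{-(1+\sigma)/(1+2\sigma)}.$$

*Proof of Theorem 2.* Write $R_n=R_n(\hat D,p)$. The claim is that $R_n\sim\gamma\kappa J_n/n$. Every nonzero $\hat D_n(l)$ is at least $c/n$, and $D_n^*(l)=0$ when $\hat D_n(l)=0$. By (14), the terms of $R_n=\mathbb E\sum_l\psi(D_n^*(l),\hat D_n(l))$ with $D_n^*(l)>2C_0\hat D_n(l)$ therefore contribute $O(n^{-2})$.

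Apply (4), and then (5) to the other terms. For large $n$ this gives
$$R_m\ge c_\delta\{R_n-O(n^{-2})\},\qquad n\le m\le(1+\delta)n,$$
where $c_\delta\to1$ as $\delta\to0$. Sum over $m$ with $n$ fixed, and use Theorem 1. This yields
$$\limsup_n\frac{nR_n}{\kappa J_n}\le\frac{(1+\delta)^\gamma-1}{c_\delta\,\delta}.$$
Summing instead over $n$ with $m$ fixed yields
$$\liminf_m\frac{mR_m}{\kappa J_m}\ge c_\delta\,\frac{1-(1+\delta)^{-\gamma}}{1-(1+\delta)^{-1}}.$$
Both bounds tend to $\gamma$ as $\delta\to0$. $\square$

A lower bound for all estimators must allow exceptional populations, because the oracle for a given $p$ has zero regret at that $p$. For cumulative loss, Barron (1985) and Rissanen (1986) showed that such exceptions are rare. Lemma 1 gives a statement of this kind at every single sample size.

**Theorem 3.** There is $c>0$, depending only on $(\sigma,\theta)$, such that for every $n\ge1$, every estimator $d_n$ and every $\lambda>0$,
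$$Q\Big\{p:\ R_n(d,p)\le R_n(\hat D,p)-\frac\lambda n\Big\}\le\exp\Big(-\frac{c\lambda}{\log(n+1)}\Big).\tag{15}$$
Consequently, for every sequence of estimators,
$$\liminf_{n\to\infty}\frac{R_n(d,p)}{R_n(\hat D,p)}\ge1\qquad\text{for }Q\text{-almost every }p.$$

*Proof of Theorem 3.* Let $S$ be the set in (15). We may assume $Q(S)>0$. Put $\mu=Q(\cdot\mid S)$. Then
$$\frac\lambda n\le\int\{R_n(\hat D,p)-R_n(d,p)\}\,\mu(dp)=r_n(\mu)-\mathbb E_\mu\mathrm{KL}(D_n^\mu\|d_n)\le r_n(\mu).$$

For $n\le m<2n$, the number $a$ of Lemma 1 is at least $1/2$. Put $x=D_n^\mu(l)$ and $y=\hat D_n(l)$. If $x\le2y$, then (5) gives $\psi(x,ay+(1-a)x)\ge\psi(x,y)/8$. If $x>2y$, then
$$\psi(x,ay+(1-a)x)\ge\psi(x,3x/4)=cx,\qquad\psi(x,y)\le x\log(1/y)\le Cx\log(n+1).$$
Hence (4) gives $r_m(\mu)\ge c\,r_n(\mu)/\log(n+1)$. On the other hand, $P_{2n}^\mu\le Q_{2n}/Q(S)$. By (3),
$$\log\frac1{Q(S)}\ge\sum_{m=n}^{2n-1}r_m(\mu)\ge\frac{c\lambda}{\log(n+1)}.$$
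This is (15). Now take $\lambda=\log^3(n+1)$ and apply the Borel-Cantelli lemma. By Lemma 2 and Theorem 2, $\lambda/n=o(R_n(\hat D,p))$ for almost every $p$. $\square$

The almost sure statement also holds under any prior that is absolutely continuous with respect to $Q$. An example is a normalized generalized Gamma prior with the same $\sigma$.

## 5 Comparison with Good-Turing estimators

We consider two estimators that are used in practice. The first is (1) with $\theta=0$ and with $\sigma$ replaced by
$$\hat\sigma_n=\frac{M_{1,n}+1}{K_n+2}.$$
We denote it by $\tilde D_n$. It has no tuning parameter, and is a version of the absolute discounting studied by Falahatgar et al. (2017).

The second is the thresholded Good-Turing estimator, in the form studied by Orlitsky and Suresh (2015) and Han et al. (2025). Given a threshold $y\ge0$, set $\check D_n^{\,y}(l)=0$ if $l\ge1$ and $M_{l,n}=0$. For all other $l$, set
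$$\check D_n^{\,y}(l)\propto\begin{cases}(l+1)(M_{l+1,n}+1),&l\le y,\\ l\,M_{l,n},&l>y.\end{cases}$$

### 5.1 Preliminaries

Throughout this section $p$ is $\sigma$-regular, and $R_n=R_n(\hat D,p)$.

**Lemma 9.** Let $d_n$ be obtained by normalizing weights $w_n(l)$ that have the same support as $\hat D_n$. Suppose that, on this support, $w_n/\hat D_n$ always lies in $[n^{-C},n^C]$, and lies in $[c,C]$ on $E_n$. Put
$$\chi_n=\mathbb E_p\Big[\sum_l\frac{(w_n(l)-\hat D_n(l))^2}{\hat D_n(l)};\,E_n\Big].$$
Then $|R_n(d,p)-R_n|\le C\sqrt{R_n\chi_n}+C\chi_n+O(n^{-2})$.

*Proof of Lemma 9.* By Cauchy-Schwarz, $(\sum_lw_n(l)-1)^2$ is at most the sum that defines $\chi_n$. So normalization increases $\chi_n$ by at most a constant factor, and we may assume $w_n=d_n$. We have
$$\mathrm{KL}(D_n^*\|d_n)-\mathrm{KL}(D_n^*\|\hat D_n)=\mathrm{KL}(\hat D_n\|d_n)+\sum_l(D_n^*(l)-\hat D_n(l))\log\frac{\hat D_n(l)}{d_n(l)}.$$
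The left-hand side is $O(\log n)$, so $E_n^c$ contributes $O(n^{-2})$ to its mean. On $E_n$, the first term on the right contributes at most $C\chi_n$. By (14), the indices with $D_n^*(l)>2C_0\hat D_n(l)$ contribute $O(n^{-3})$. For the other indices,
$$\frac{(D_n^*(l)-\hat D_n(l))^2}{\hat D_n(l)}\le C\psi(D_n^*(l),\hat D_n(l)),$$
and Cauchy-Schwarz completes the proof. $\square$

We need one more comparison of the two sampling schemes. The likelihood ratio of $(N_i)_{i\ge2}$, for a fixed sample size against Poisson sampling, is
$$\pi_{n-j}(np_1)/\pi_n(n)\le C,\qquad j=\sum_{i\ge2}N_i\le n.\tag{16}$$
On $E_n$, and for large $n$, the first species has frequency larger than $5y_n$.

Put $T_0=M_{1,n}-\sigma K_n$ and $T_l=(l+1)M_{l+1,n}-(l-\sigma)M_{l,n}$ for $1\le l\le y_n$. Under Poisson sampling, $T_l$ has variance at most $C(l+1)^2m_{l+1}$. Its mean is $\sum_if_l(x_i)$, where
$$f_0(x)=xe^{-x}-\sigma(1-e^{-x}),\qquad f_l(x)=(x-l+\sigma)\pi_l(x).$$
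Since $\int f_l\,d\nu=0$, (10) bounds this mean in absolute value by $C(n/(l+1))^{2\sigma/3}$. On $E_n$ we have $n\hat D_n(l)\asymp(l+1)m_{l+1}\asymp(n/(l+1))^\sigma$. Removing the first species changes $T_l$ by at most $l+1$. So (16) gives, for a fixed sample size,
$$\mathbb E_p\Big[\frac{T_l^2+(l+1)^2}{n\hat D_n(l)};\,E_n\Big]\le C\Big\{l+1+\Big(\frac n{l+1}\Big)^{\sigma/3}\Big\},\qquad0\le l\le y_n.\tag{17}$$

### 5.2 Estimated discount and thresholding

**Theorem 4.** For every $\sigma\in(0,1)$ and every $\sigma$-regular population, $R_n(\tilde D,p)\sim R_n(\hat D,p)$.

*Proof of Theorem 4.* By Theorem 2 we may take $\theta=0$. On $E_n$, both $M_{1,n}$ and $M_{2,n}$ are of order $K_n$, so $\hat\sigma_n$ is bounded away from $0$ and $1$. Thus Lemma 9 applies. Since $\hat\sigma_n-\sigma=(T_0+1-2\sigma)/(K_n+2)$, (17) gives
$$\chi_n\le\frac Cn\,\mathbb E_p[(\hat\sigma_n-\sigma)^2K_n;\,E_n]\le Cn^{\sigma/3-1}=o(R_n).\qquad\square$$

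**Theorem 5.** Let $p$ be $\sigma$-regular, and recall that $y_n=n^{\sigma/(3+\sigma)}$.

i) If $\sigma<1/3$, then $R_n(\check D^{\,y_n},p)\sim R_n(\hat D,p)$.

ii) If $\sigma=1/3$, then $R_n(\check D^{\,y_n},p)=O(R_n(\hat D,p))$.

iii) If $\sigma>1/3$, then for all large $n$ and every threshold $y$, even one that depends on the data,
$$R_n(\check D^{\,y},p)\ge c\,n^{-(3-\sigma)/(3+\sigma)}.$$
This order is attained by $y=y_n$, and it exceeds that of $R_n(\hat D,p)$ by a power of $n$.

*Proof of Theorem 5.* We have $y_n^2/n=n^{-(3-\sigma)/(3+\sigma)}$. By Theorem 2,
$$\frac{y_n^2/n}{R_n}\asymp n^{\sigma(3\sigma-1)/\{(3+\sigma)(1+2\sigma)\}}.\tag{18}$$

For the upper bounds, let $w_n$ be the weights that define $\check D_n^{\,y_n}$, divided by $\theta+n$. They satisfy the assumptions of Lemma 9. By (17), the indices $l\le y_n$ contribute to $n\chi_n$ at most
$$C\{y_n^2+y_n(n/y_n)^{\sigma/3}\}\le Cy_n^2.$$
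By Markov's inequality and (6), the other indices contribute at most
$$C\,\mathbb E\sum_{l>y_n}\frac{M_{l,n}}l\le\frac C{y_n}\sum_i\min\Big(1,\frac{np_i}{y_n}\Big)\le\frac C{y_n}\Big(\frac n{y_n}\Big)^\sigma=Cy_n^2.$$
Thus $\chi_n\le Cy_n^2/n$. Lemma 9 and (18) now give i), ii) and the upper bound in iii).

For the lower bound, put $H^2(d,d')=\sum_l(\sqrt{d(l)}-\sqrt{d'(l)})^2$. Since $H^2\le\mathrm{KL}$ and $H$ is a metric,
$$R_n(\check D^{\,y},p)\ge\tfrac12\,\mathbb E_pH^2(\check D_n^{\,y},\hat D_n)-R_n.$$
By (18), it suffices to find an event of probability at least $1/4$ on which $H^2(\check D_n^{\,y},\hat D_n)\ge cy_n^2/n$ for all $y$ simultaneously.

Let $\eta_l=\log(\check D_n^{\,y}(l)/\hat D_n(l))$. On $E_n$ we have $\hat D_n(l)\ge cy_n^3/n$ for $l\le5y_n$. Hence two such indices with $|\eta_l-\eta_{l'}|\ge c/y_n$ contribute at least $c'y_n/n$ to $H^2$. Differences of the $\eta_l$ do not involve the normalizing constant. It is therefore enough to find $cy_n$ such pairs, with each index used at most twice.

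If $y<y_n$, take $l\in(y_n,2y_n]$ and $l'=l+\lceil2y_n\rceil$. Then
$$\eta_l-\eta_{l'}=\log\frac l{l-\sigma}-\log\frac{l'}{l'-\sigma}\ge\frac c{y_n}.$$

If $y\ge y_n$, take $l\in[y_n/2,y_n]$ and $l'=l-1$. Then $\eta_l-\eta_{l-1}$ equals
$$\Delta_l=\log\frac{(M_{l+1,n}+1)M_{l-1,n}}{(M_{l,n}+1)M_{l,n}}+\log\frac{(l+1)(l-1-\sigma)}{l(l-\sigma)},$$
which does not depend on $y$. Consider first Poisson sampling without the first species, and put $\xi_l=M_l/\mathbb EM_l-1$. In this range $\mathbb EM_l\asymp y_n^2$, so uniformly in $l$,
$$\Delta_l=b_l+(\xi_{l+1}-2\xi_l+\xi_{l-1})+O_{\mathbb P}(y_n^{-2}),$$
with $b_l$ deterministic.

The term in parentheses has the form $\sum_if(N_i)$, where $f$ is supported on $\{l-1,l,l+1\}$ and $|f|\asymp y_n^{-2}$ there. For large $l$, every Poisson law gives this set probability at most $1/2$. By Cauchy-Schwarz, $\operatorname{Var}f(N_i)\ge\frac12\mathbb Ef(N_i)^2$. The variance of the sum is therefore of order $y_n^{-2}$. The Berry-Esseen theorem gives
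$$\mathbb P(|\Delta_l|\le\epsilon/y_n)\le C\epsilon+o(1),$$
uniformly in $l$. By (16) and Lemma 8, the same bound holds for a fixed sample size, with a larger $C$.

Choose $\epsilon$ small. By Markov's inequality, with probability at least $1/2$, at least half of these indices satisfy $|\Delta_l|>\epsilon/y_n$. Intersecting this event with $E_n$ completes the proof. $\square$

Theorem 5 determines how far the equivalence found by Favaro et al. (2016) extends. At each fixed frequency it holds for all $\sigma\in(0,1)$. In terms of regret over all frequencies, it persists for $\sigma<1/3$ and fails for $\sigma>1/3$. The five Expressed Sequence Tags libraries analysed in that paper have estimated discounts between $0.61$ and $0.77$, which lie in the second range.
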